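# Order-independent decentralized water-level balancing with optimal growth of integrated error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized PI control is considered for balancing water-level errors along a channel of $N$ linear pools, each an integrator plus bounded stable dynamics. Strecker and Cantoni showed that stabilizing compensators can be designed sequentially in any prescribed order. Here, one explicit tuning is shown to work for all orders and all $N$, given uniform bounds on the pool models. Stability holds with any subset of the loops closed. In every such configuration, each closed loop has at least the specified phase margin, and its crossover frequencies are bounded below independently of $N$. The integral times follow a dyadic pattern, and the integrated end-to-end imbalance after a flow step is $O(N\log^2N)$. This order is optimal among decentralized PI tunings that stabilize every contiguous set of loops under pool delays that are uncertain in an interval $[0,\tau]$. Under the same requirement, identical compensators incur at least order $N^2$.

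## I. Introduction

An irrigation channel is a string of pools separated by adjustable gates, which are commonly operated by local feedback [2], [3]. When supply cannot be matched to demand, the surplus or deficit has to be stored in the channel. Strecker and Cantoni [1] proposed sharing it among the pools by using each gate to equalize the water-level errors on its two sides. The resulting loops are coupled in both directions, and transport delay makes the pools non-passive.

The main theorem of [1] concerns a sequential design. Given an ordering of the gates and a phase margin $\phi\in(0,90)$ deg, a filtered PI compensator can be found at each step that stabilizes the current SISO loop with margin at least $\phi$. The final MIMO system is stable and rejects constant disturbances. The compensators depend on the ordering and on all earlier steps. Each margin is guaranteed only at the step where that loop is closed, and stability is guaranteed only for initial segments of the ordering. The theorem does not bound the loss of performance as the channel grows.

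This paper strengthens that theorem within the same compensator class, and shows that the resulting performance has the best possible order.

1. A single explicit tuning gives stability and the specified phase margins for **every set of closed loops and every channel length** (Theorem 4). It uses only upper and lower bounds on the pool capacities and a bound on the non-integrating dynamics. Its integrated error is $O(N\log^2N)$.
2. Every tuning that stabilizes all contiguous sets of loops, for all integrator-delay channels with a given capacity and delays in $[0,\tau]$, has integrated error $\Omega(N\log^2N)$. For identical compensators the bound becomes $\Omega(N^2)$ (Theorem 7).

The obstruction is that delays which increase downstream supply energy to slow oscillations of the controlled channel. It is overcome by giving a sparse set of gates, at each spatial scale, an integral time long enough to damp the oscillations at that scale. The resulting loops tolerate a prescribed range of gain variation, but not arbitrary detuning. The cost of tolerating arbitrary detuning is given in Theorem 8.

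Stability under the opening of decentralized integral loops is a classical requirement [4], [5], with a recent Lyapunov treatment in [6]. Those results concern stable plants. Distributed PI control of integrator networks is studied in [7], and numerical tuning of canal controllers over several flow conditions in [8]. The idea that weak proportional coupling compensates for a shortage of passivity appears in [9], and is used below at high frequencies. Loss of stability with network size is known for high-order consensus [10], and benefits of non-identical gains are known for platoons [11]. Bode-type constraints for homogeneous strings are given in [12]. The lower bound here is in the spirit of the Bode–Fano trade-off between reactance and dissipation [13], applied over many spatial scales.

Section II introduces the model. The tuning is defined and analyzed in Section III, and its optimality is established in Section IV. Section V concludes, and a perturbation argument is given in the Appendix.

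## II. Channel modelling

### A. Frequency-domain models of individual pools

All signals are Laplace transforms of deviations from equilibrium, unless time is indicated. Let $\mathrm j=\sqrt{-1}$. As in [1], the downstream level of pool $n\in\{1,\dots,N\}$ is $h_n=G_n^{\rm in}Q_n^{\rm in}+G_n^{\rm out}Q_n^{\rm out}$, where each transfer function has one integrator and is otherwise stable. Precisely,

$$
G_n^{\rm in}(s)=\frac1{c_ns}+A_n(s),\qquad G_n^{\rm out}(s)=-\frac1{c_ns}-B_n(s), \tag{1}
$$

where $A_n,B_n$ are Laplace transforms of finite real measures on $[0,\infty)$. Fix $0<c_-\le c$ and $r>0$, and let $\tau=cr$. A channel is *admissible* if

$$
c_-\le c_n\le c,\qquad |A_n(s)|,\ |B_n(s)|\le r\quad(\operatorname{Re}s\ge0). \tag{2}
$$

Every finite channel of the form (1) is admissible for suitable constants.

A *delay channel* consists of integrator-delay pools [14],

$$
G_n^{\rm in}=\frac{e^{-\tau_ns}}{cs},\qquad G_n^{\rm out}=-\frac1{cs},\qquad \tau_n\in[0,\tau]. \tag{3}
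$$

It is admissible, since $|e^{-\tau_ns}-1|\le\tau|s|$ for $\operatorname{Re}s\ge0$.

### B. Interconnected model structure

Gate $n\in\{1,\dots,N-1\}$ sets the flow $u_n$ from pool $n$ to pool $n+1$, and measures $y_n=h_{n+1}-h_n$. The disturbance $d$ comprises the top inflow, the off-takes and the bottom outflow. Thus $y=Gu+G^dd$, where each nonzero entry of $G^d$ is one of the functions (1), up to sign.

For $u\in\mathbb C^{N-1}$, put $u_0=u_N=0$ and $v_n=u_{n-1}-u_n$. With $d=0$,

$$
h_n=\frac{v_n}{c_ns}+A_nu_{n-1}-B_nu_n .
$$

Summation by parts gives $u^*y=\sum_n\bar v_nh_n$, so

$$
u^*Gu=\frac Vs+e,\qquad V=\sum_{n=1}^N\frac{|v_n|^2}{c_n},\qquad e=\sum_{n=1}^N\bar v_n(A_nu_{n-1}-B_nu_n). \tag{4}
$$

Since $\|v\|\le2\|u\|$ in the Euclidean norm, for $\operatorname{Re}s\ge0$,

$$
|e|\le2r\|u\|\|v\|\le4r\|u\|^2,\qquad \|G(s)\|\le\frac4{c_-|s|}+4r. \tag{5}
$$

The matrix $\Lambda=\lim_{s\to0}sG(s)$ is symmetric and positive definite, because $u^*\Lambda u=V$. Telescoping from both ends gives the standard discrete Agmon inequality

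$$
|u_m|^2\le\tfrac12\sum_n|v_n|\,(|u_{n-1}|+|u_n|)\le\|u\|\|v\|. \tag{6}
$$

## III. Decentralized control design

### A. Configurations and specifications

The compensators are those of [1]:

$$
u_n=C_ny_n,\qquad C_n(s)=-K_n\Big(1+\frac1{T_n^Is}\Big)\frac1{1+T_n^Fs}, \tag{7}
$$

with $K_n,T_n^I,T_n^F>0$. It is convenient to work with

$$
Z_n=-\frac1{C_n}=\frac{1+sT_n^F}{K_n}\,\frac{sT_n^I}{1+sT_n^I}
=\frac1{K_n}\left[sT_n^F+\Big(1-\frac{T_n^F}{T_n^I}\Big)\frac{sT_n^I}{1+sT_n^I}\right]. \tag{8}
$$

A *configuration* is a nonempty set $S$ of gates whose loops are closed. The other gates hold their flows constant. Let $Z_S=\operatorname{diag}(Z_n)_{n\in S}$ and $M_S=G_{S,S}+Z_S$. Up to sign, the four closed-loop transfer matrices are

$$
M_S^{-1},\qquad Z_SM_S^{-1},\qquad M_S^{-1}Z_S,\qquad Z_SM_S^{-1}G_{S,S}.
$$

The configuration is *stable* if these belong to $\mathcal H_\infty$.

For $m\in S$ and $S'=S\setminus\{m\}$, the plant seen by gate $m$ and its loop transfer function are

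$$
G_m^S=G_{m,m}-G_{m,S'}M_{S'}^{-1}G_{S',m},\qquad L_m^S=G_m^S/Z_m,
$$

with $G_m^S=G_{m,m}$ if $S'$ is empty. A stable loop has *phase margin at least $\phi$* if $L_m^S(\mathrm j\omega)\ne-e^{\mathrm j\psi}$ for all $\omega>0$ and $|\psi|\le\phi$. For a design order $\nu$, step $i$ of the procedure in [1] corresponds to $S=\{\nu_1,\dots,\nu_i\}$ and $m=\nu_i$.

**Lemma 1.** *A configuration $S$ is stable if and only if $M_S(s)$ is nonsingular for all $s\ne0$ with $\operatorname{Re}s\ge0$. In that case, the map from $d$ to $y_S$ is in $\mathcal H_\infty$, and $y_S(t)\to0$ for every step disturbance.*

*Proof.* Boundedness of $M_S^{-1}$ on the open right half-plane implies nonsingularity there, and by continuity on the punctured imaginary axis.

Conversely, $sM_S\to\Lambda_{S,S}$ as $s\to0$. Hence $M_S^{-1}=O(|s|)$ near zero, while $Z_S=O(|s|)$ and $G=O(1/|s|)$. At infinity, $G$ is bounded and $Z_S^{-1}=O(1/|s|)$. Hence $M_S^{-1}=O(1/|s|)$, and both $Z_SM_S^{-1}$ and $M_S^{-1}Z_S$ equal $I+O(1/|s|)$. Nonsingularity and continuity now give boundedness of the four matrices, and of the disturbance map $Z_SM_S^{-1}G^d_{S,\bullet}$.

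Write $G^d_{S,\bullet}=\Gamma/s+E(s)$, where $E$ is the transform of a finite measure. For $d=\bar d/s$, the same estimates give

$$
y_S(s)-\frac{E(s)\bar d}{s+1}=O\big((1+|s|)^{-2}\big).
$$

The inverse transform of this difference tends to zero by the Riemann–Lebesgue lemma. The subtracted term corresponds to a finite measure convolved with $e^{-t}$, which also tends to zero. ∎

Performance is measured by

$$
J=\sum_{n=1}^{N-1}\frac{T_n^I}{K_n}. \tag{9}
$$

**Remark 2.** This is the channel version of the integrated error used in PI design [15]. Suppose all loops are closed and stable, and apply a unit step to both the top inflow and the bottom outflow. Then $s^2G^dd\to-\Lambda\mathbf 1$, so $su\to\mathbf 1$ as $s\downarrow0$. Therefore $h_1-h_N=\sum_nZ_nu_n\to J$. That is, $J=\int_0^\infty(h_1(t)-h_N(t))\,dt$, with the integral understood as an Abel limit.

### B. Definition of the tuning

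Choose $\phi\in(0,90)$ deg and a gain range $\beta\ge1$. Define

$$
\gamma=\cos\phi,\qquad R=\frac{10r}\gamma,\qquad T_0=\frac{2500\beta^3\tau}{\gamma^2},\qquad \omega_0=\frac4{\gamma T_0},\qquad t_k=T_0(k+1)2^k .
$$

The *level* of gate $n$, written $\operatorname{lev}(n)$, is the largest $k$ such that $2^k$ divides $n$. The tuning is

$$
\frac1{\beta R}\le K_n\le\frac1R,\qquad T_n^I=t_{\operatorname{lev}(n)},\qquad 0<T_n^F\le\frac{c_-r}4 . \tag{10}
$$

Thus $T_n^I/T_0=1,4,1,12,1,4,1,32,\dots$, regardless of $N$.

For $\operatorname{Re}z\ge0$,

$$
\operatorname{Re}\frac z{1+z}=\frac{\operatorname{Re}z+|z|^2}{1+2\operatorname{Re}z+|z|^2}\ge\frac12\min\{1,|z|^2\},\qquad
\Big|\frac z{1+z}\Big|\le\min\{1,|z|\}. \tag{11}
$$

Under (10), both $T_n^F/T_n^I$ and $\omega_0T_n^F$ are below $0.01$. By (8) and (11), $\operatorname{Re}Z_n\ge0$ on the closed right half-plane, and there

$$
\operatorname{Re}Z_n(s)\ge0.49R\quad\text{if }|s|T_n^I\ge1, \tag{12}
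$$

$$
|Z_n(s)|\le1.01\beta R\min\{1,|s|T_n^I\}\quad\text{if }|s|\le\omega_0. \tag{13}
$$

### C. Proof of MIMO stability and loop margins

Let $M_S^\Delta$ denote $M_S$ with $\Delta\in\mathbb C$ added to the diagonal entry of a gate $m\in S$. By (4), a null vector of $M_S^\Delta(s)$, extended by zero outside $S$, satisfies

$$
\frac Vs+\sum_nZ_n|u_n|^2+\Delta|u_m|^2+e=0. \tag{14}
$$

**Lemma 3.** *For an admissible channel under (10), $M_S^\Delta(s)$ is nonsingular whenever $\operatorname{Re}s\ge0$, $0<|s|\le\omega_0$ and $|\Delta|\le2|Z_m(s)|$.*

*Proof.* Put $\omega=|s|$. Let $k\ge0$ be the least integer with $\omega t_k\ge1$, and let $\ell=2^k$. If $k\ge1$, then $\omega t_k<t_k/t_{k-1}\le4$. If $k=0$, then $\omega t_k\le\omega_0T_0$. In both cases,

$$
\omega t_k\le4/\gamma. \tag{15}
$$

Suppose $u\ne0$ is a null vector, extended by zero to all indices $n\ge0$. Define

$$
U^2=\sum_{p\ge0}|u_{p\ell}|^2,\qquad x=\sqrt\ell\,\|v\|>0,\qquad b=U+x.
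$$

Let $b_p$ be the maximum of $|u_n|$ on the block $I_p=\{p\ell,\dots,p\ell+\ell-1\}$. By Cauchy–Schwarz,

$$
b_p\le|u_{p\ell}|+\Big(\ell\sum_{n\in I_p\setminus\{p\ell\}}|v_n|^2\Big)^{1/2}.
$$

Minkowski's inequality gives $\sum_pb_p^2\le b^2$. Hence $\|u\|\le\sqrt\ell\,b$ and $\|u\|\|v\|\le xb$. Since $2r\le0.2R$, it follows from (5), (6) and (13) that

$$
|e|+|\Delta||u_m|^2\le2.22\beta R\,xb. \tag{16}
$$

Gates at multiples of $\ell$ have level at least $k$, so (12) applies to them. The real part of (14) therefore gives $0.49U^2\le2.22\beta xb$. As $U^2=(b-x)^2\ge b^2-2xb$,

$$
b\le6.54\beta x. \tag{17}
$$

Apart from its first index, each block contains $2^{k-1-i}$ indices of level $i$, for $0\le i<k$. The sum of $\min\{1,\omega T_n^I\}$ over the gates in a block is thus at most

$$
1+\omega\sum_{i<k}2^{k-1-i}t_i=1+\frac{k\,\omega t_k}4\le k+1 .
$$

By (13), $\sum_n|Z_n||u_n|^2\le1.01\beta R(k+1)b^2$. Taking moduli in (14), and using (16) and (17),

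$$
\frac{x^2}{c\,\omega\ell}\le\frac V\omega\le1.01\beta R(k+1)b^2+2.22\beta R\,xb\le60\beta^3R(k+1)x^2 .
$$

With (15), this yields

$$
1\le\frac{60\beta^3cR\,\omega t_k}{T_0}\le\frac{2400\beta^3\tau}{\gamma^2T_0}=0.96,
$$

a contradiction. ∎

**Theorem 4.** *Given $\phi\in(0,90)$ deg and $\beta\ge1$, let the compensators (7) satisfy (10). For every $N\ge2$, every admissible channel and every configuration $S$:*

1. *The MIMO closed loop is stable, and $y_S(t)\to0$ for all step disturbances.*
2. *Every loop $m\in S$ has phase margin at least $\phi$. Moreover, $|1+L_m^S(\mathrm j\omega)|>2$ for $0<\omega\le\omega_0$. The loop has a crossover frequency, and all its crossover frequencies exceed $\omega_0=\gamma/(625\beta^3\tau)$.*

*Furthermore,*

$$
J\le\frac{25000\beta^4}{\gamma^3}\,\frac{\tau^2}c\,N(1+\log_2N)^2 .
$$

*Proof.* Let $\operatorname{Re}s\ge0$. For $0<|s|\le\omega_0$, the matrix $M_S(s)$ is nonsingular by Lemma 3. For $|s|>\omega_0$, (12) gives $\operatorname{Re}Z_n\ge4.9r$ at every gate. By (5), the real part of (14) with $\Delta=0$ then forces $u=0$. Lemma 1 gives statement 1.

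For statement 2, the Schur complement formula reads

$$
\det M_S^\Delta=\det M_{S'}\,\big(Z_m(1+L_m^S)+\Delta\big), \tag{18}
$$

where $\det M_{S'}\ne0$ by statement 1 (an empty determinant is 1). For $0<\omega\le\omega_0$, Lemma 3 and (18) give $|1+L_m^S(\mathrm j\omega)|>2$, and hence $|L_m^S(\mathrm j\omega)|>1$. Since $L_m^S(\mathrm j\omega)$ is continuous and tends to zero, the crossover claims follow.

By (18), it remains to show that $M_S^\Delta(\mathrm j\omega)$ is nonsingular for $\omega>\omega_0$ and $\Delta=(e^{\mathrm j\psi}-1)Z_m$, with $|\psi|\le\phi$. This choice replaces $Z_m$ by $e^{\mathrm j\psi}Z_m$. At these frequencies $\omega T_n^I\ge4/\gamma$, so $|Z_n|\ge4R/\sqrt{17}>0.97R$.

*Case $\omega\le\gamma/(c_-r)$.* In radians,

$$
0\le\arg Z_n=\arctan\frac1{\omega T_n^I}+\arctan(\omega T_n^F)\le\frac\gamma2 .
$$

Hence $\operatorname{Re}(e^{\mathrm j\psi}Z_n)\ge\gamma|Z_n|/2>4r$ for all $n$ and all $|\psi|\le\phi$, including $\psi=0$. The real part of (14) forces $u=0$.

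*Case $\omega>\gamma/(c_-r)$.* By (5), $\|G\|\le8r/\gamma=0.8R<\min_n|Z_n|$, which gives nonsingularity directly.

Finally, at most $N/2^k$ gates have level $k$, and no level exceeds $\log_2N$. Therefore

$$
J\le\beta RT_0N\sum_{0\le k\le\log_2N}(k+1)\le\beta RT_0N(1+\log_2N)^2 .
$$

Substituting $R$ and $T_0$ completes the proof. ∎

**Remark 5.** Theorem 4 gives the conclusion of the main theorem of [1] for all $(N-1)!$ design orders with the same compensators. The margins persist when all loops are closed, when the gains vary independently within (10), and when admissible pools are appended downstream.

The weighted outputs $y_n=w_{n+1}h_{n+1}-w_nh_n$ of [1] are also covered. Weighting replaces $(c_n,A_n,B_n)$ by $(c_n/w_n,w_nA_n,w_nB_n)$. Tuning for the bounds $(c_-/w_+,\,c/w_-,\,w_+r)$ therefore handles all constant weights in $[w_-,w_+]\subset(0,\infty)$, with no a posteriori stability check.

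## IV. Performance limitations

### A. Lower bound on the integrated error

Only delay channels are considered in this subsection. Rescaling time and level gives $c=\tau=1$, and replaces $J$ by $cJ/\tau^2$. These units are used except in the statement of Theorem 7.

With zero delays and only gate $n$ closed, the characteristic equation is

$$
T_n^IT_n^Fs^3+T_n^Is^2+2K_nT_n^Is+2K_n=0 .
$$

By the Routh–Hurwitz criterion, stability requires $T_n^I>T_n^F$. Assume this holds at every gate. Then (8) gives

$$
\mu_n(s):=\frac{Z_n(s)}s=p_n+\frac{q_n}{1+sT_n^I},\qquad p_n,q_n>0,
$$

and $J=\sum_n\mu_n(0)$. For real $\sigma>0$, define

$$
\varepsilon_n(\sigma)=\frac{q_n\sigma T_n^I}{(1+\sigma T_n^I)^2}.
$$

The function $\mu_n$ is positive and decreasing on $[0,\infty)$, and direct subtraction shows that

$$
\mu_n(\sigma/2)\ge\mu_n(\sigma)+\tfrac12\varepsilon_n(\sigma). \tag{19}
$$

At frequencies comparable to $\sigma$, gate $n$ acts as an inertia $\mu_n(\sigma)$ with damping comparable to $\sigma\varepsilon_n(\sigma)$. Inequality (19) says that damping at one frequency adds inertia at all lower frequencies. The next lemma, proved in the Appendix, shows that a stretch with nearly uniform inertia needs damping.

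**Lemma 6.** *There is an absolute constant $\eta\in(0,1/10]$ with the following property. Consider consecutive gates, renumbered $1,\dots,\ell-1$, with $\ell\ge1/\eta$. For $\lambda>0$, put*

$$
\sigma=\frac1{\ell\sqrt\lambda},\qquad \xi=\min\{\eta,\lambda^{-1/2}\}.
$$

*Suppose that*

$$
\Big|\sum_{i=1}^n\mu_i(\sigma)-\lambda n\Big|\le\eta\lambda\ell\qquad(1\le n<\ell), \tag{20}
$$

$$
\sum_{n=1}^{\ell-1}\varepsilon_n(\sigma)\le\eta\xi\lambda\ell . \tag{21}
$$

*Then this configuration is unstable for the delays $\tau_n=\xi\sqrt\lambda\,n/\ell\in[0,1]$, $1\le n\le\ell$.*

**Theorem 7.** *There is an absolute constant $\kappa>0$ such that the following holds for all $N\ge3$. Let the compensators (7) have arbitrary positive parameters, possibly depending on $N$. If every set of consecutive gates is a stable configuration for every delay channel (3), then*

$$
J\ge\kappa\,\frac{\tau^2}c\,N(\log N)^2 .
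$$

*If, in addition, the compensators are identical, then $J\ge\kappa(\tau^2/c)N^2$.*

*Proof.* Single gates are stable configurations, so $T_n^I>T_n^F$. A *window* means a set of consecutive gates. The average inertia of every window is bounded below by induction on its length.

*Initial scale.* Close gates $n$ and $n+1$, and take $\tau_{n+1}=0$ and $\tau_{n+2}=1$. Then

$$
\det(sM_S)=(2+s^2\mu_n)(1+e^{-s}+s^2\mu_{n+1})-1 .
$$

With $\mu_n=\mu_{n+1}=0$, this equals $1+2e^{-s}$, which has exactly one zero in the disc $|s-\log2-\mathrm j\pi|\le1/2$, at its centre. On this disc $\operatorname{Re}s>0$ and $|s|\ge1$, so $|\mu_i(s)|\le\sqrt2\,\mu_i(1)$. By Rouché's theorem, the zero persists if $\mu_n(1)+\mu_{n+1}(1)$ is small enough. Stability therefore implies

$$
\mu_n(1)+\mu_{n+1}(1)\ge2\lambda_0 \tag{22}
$$

for an absolute constant $\lambda_0>0$.

*Induction.* Fix an integer $H\ge\max\{2/\eta,\lambda_0^{-1/2}\}$, and define

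$$
\ell_k=2H^k,\qquad \xi_k=\min\{\eta,\lambda_k^{-1/2}\},\qquad
\lambda_{k+1}=\lambda_k\Big(1+\frac{\eta\xi_k}2\Big),\qquad \sigma_k=\frac1{\ell_{k+1}\sqrt{\lambda_k}}.
$$

The claim is that

$$
\sum_{n\in W}\mu_n(\sigma_k)\ge\lambda_k\ell_k\quad\text{for every window }W\text{ of }\ell_k\text{ gates}. \tag{23}
$$

For $k=0$, this follows from (22) and $\sigma_0\le1$. Suppose it holds for $k$, but fails for $k+1$ on a window $W$. Renumber $W$ as $1,\dots,\ell$, where $\ell=\ell_{k+1}$. Since $\sigma_{k+1}\le\sigma_k/2$, inequality (19) gives

$$
\sum_W\mu_n(\sigma_k)+\frac12\sum_W\varepsilon_n(\sigma_k)<\lambda_k\ell\Big(1+\frac{\eta\xi_k}2\Big). \tag{24}
$$

The first sum is at least $\lambda_k\ell$, by (23) applied to $H$ disjoint subwindows. Hence (21) holds with $\lambda=\lambda_k$.

By (23), the sum of $\mu_i(\sigma_k)$ over any $n$ consecutive gates is at least $\lambda_k(n-\ell_k)$. Apply this to the first $n$ and the last $\ell-n$ gates of $W$. Together with (24), it gives

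$$
-\lambda_k\ell_k\le\sum_{i=1}^n\mu_i(\sigma_k)-\lambda_kn\le\lambda_k\ell_k+\frac\eta2\lambda_k\ell .
$$

As $\ell_k\le\eta\ell/2$, condition (20) holds too. By Lemma 6, the first $\ell-1$ gates of $W$ form an unstable configuration for some delay channel. This contradiction proves (23).

*Growth.* Put $a=\eta\min\{\eta\sqrt{\lambda_0},1\}$. Since $\sqrt{1+x}\ge1+x/3$ on $[0,1]$,

$$
\sqrt{\lambda_{k+1}}\ge\sqrt{\lambda_k}+\frac{\eta\xi_k\sqrt{\lambda_k}}6\ge\sqrt{\lambda_k}+\frac a6 .
$$

As $\sqrt{\lambda_0}\ge a/6$, it follows that $\lambda_k\ge a^2(k+1)^2/36$.

Take the largest $k$ with $\ell_k\le N-1$. Then $N\le2H^{k+1}\le H^{2(k+1)}$. Applying (23) to disjoint windows gives

$$
J\ge\Big\lfloor\frac{N-1}{\ell_k}\Big\rfloor\lambda_k\ell_k\ge\frac{N-1}2\Big(\frac{a\log N}{12\log H}\Big)^2 ,
$$

which proves the first assertion.

*Identical compensators.* Drop the gate index. By (22), $\mu(1)\ge\lambda_0$. For $N<H$, the bound $J\ge(N-1)\lambda_0$ suffices, after reducing $\kappa$.

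Otherwise, let $H\le\ell\le N$. The function $\sigma^2\mu(\sigma)$ increases from $0$ to $\infty$, so there is $\sigma\le1$ with $\ell^2\sigma^2\mu(\sigma)=1$. With $\lambda=\mu(\sigma)\ge\lambda_0$, condition (20) holds trivially. Thus (21) must fail, and

$$
a\sqrt\lambda\le\eta\xi\lambda<\varepsilon(\sigma)\le\min\Big\{\sigma T^I\lambda,\ \frac q{\sigma T^I}\Big\}.
$$

Hence $T^I\ge a\ell$ and $q/T^I\ge a/\ell$. Taking $\ell=N$ in the first inequality and $\ell=H$ in the second gives $q\ge a^2N/H$. Finally, $J\ge(N-1)q$. ∎

For fixed $\phi$ and $\beta$, the bounds in Theorems 4 and 7 agree up to a constant factor.

### B. Arbitrary reduction of gains

Theorem 4 allows each loop to be open, or to have any gain in a prescribed range. Allowing all gains down to zero is more costly.

**Theorem 8.** *Let $N\ge2$.*

1. *Suppose the gates share an integral time $T\ge4N\tau$ and a filter time constant $T^F\le\tau/4$. Then every configuration of every admissible channel is stable, for all choices of $K_n\in(0,1/(10r)]$.*
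2. *Fix all compensator parameters except $K_m$, and close all loops. If each delay channel is stable for all sufficiently small $K_m>0$, then $T_m^I\ge\tau m(N-m)/(2N)$.*

*Proof.* For statement 1, let $u\ne0$ be a null vector of $M_S(s)$, with $\operatorname{Re}s\ge0$ and $\omega=|s|>0$. Write $Z_n=\zeta/K_n$ and $P=\sum_n|u_n|^2/K_n\ge10r\|u\|^2$. By (8) and (11),

$$
\operatorname{Re}\zeta\ge0.48\min\{1,\omega^2T^2\},\qquad|\zeta|\le\omega T .
$$

The real part of (14) gives $P\operatorname{Re}\zeta\le|e|$, which contradicts (5) if $\omega T\ge1$. If $\omega T<1$, taking moduli in (14) gives

$$
V\le\omega^2TP+\omega|e|\le3.1|e|/T .
$$

The discrete Poincaré inequality $\|v\|\ge2\sin(\pi/(2N))\|u\|\ge2\|u\|/N$ and (5) give $|e|\le N\tau V$. Thus $T\le3.1N\tau$, a contradiction.

For statement 2, let $S$ contain all gates. Take $\tau_n=0$ for $n\le m$, and $\tau_n=\tau$ for $n>m$. Let $u$ be linear on each side of $m$, with $u_m=1$ and $u_0=u_N=0$. Then $(\Lambda u)_n=0$ for $n\ne m$. Since $\Lambda$ is symmetric and $sZ_n=O(s^2)$, first-order expansion of the Schur complement and (4) give $sG_m^S=g_0+g_1s+O(s^2)$, where

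$$
g_0=\frac N{cm(N-m)},\qquad g_1=-\frac\tau c\sum_{n>m}v_nu_{n-1}\le-\frac\tau{2c}.
$$

The last inequality uses $v_nu_{n-1}\ge(u_{n-1}^2-u_n^2)/2$.

Near zero, $Z_m+G_m^S=0$ is equivalent to $s^2+K_mf(s)=0$, with the analytic function

$$
f(s)=\frac{sG_m^S(s)\,(1+sT_m^I)}{T_m^I(1+sT_m^F)} .
$$

Apply the implicit function theorem to $s=\mathrm j\sqrt{K_m}\sqrt{f(s)}$. It gives a root

$$
s=\mathrm j\sqrt{K_mf(0)}-\tfrac12K_mf'(0)+O(K_m^{3/2}).
$$

Stability requires $f'(0)\ge0$, that is, $g_1+g_0(T_m^I-T_m^F)\ge0$. The bound follows. ∎

**Remark 9.** With $K_n=1/(10r)$ and $T=4N\tau$, statement 1 gives $J=40(\tau^2/c)N(N-1)$. The bound for identical compensators in Theorem 7 is therefore also sharp in order. Statement 2 shows that the tuning (10) is conditionally stable on long channels, so a gate should be taken out of service by opening its loop and not by leaving it at a very small gain.

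## V. Conclusions

For linear pools satisfying (1) and (2), sequential design can be replaced by one explicit tuning whose stability, phase-margin and crossover guarantees hold for every channel length and every fixed set of closed loops. When these guarantees are required under delay uncertainty, the best integrated error of decentralized PI control is $\Theta(N\log^2N)$, and it requires non-identical compensators.

The lower bound does not apply to a design made for one exactly known channel and one ordering. The constants in (10) are conservative, and a unique crossover frequency is not asserted. No simulations or field trials are reported. Reducing the constants with pool-specific data, and treating saturation and repeated switching, remain open.

## Appendix: Proof of Lemma 6

Put $\delta=\xi\sqrt\lambda$, so that $\tau_n=\delta n/\ell$ and $\delta\sigma=\xi/\ell$. Write $s=\sigma z$, with $z$ in the disc $\mathbb D=\{|z-\mathrm j\pi|\le1\}$. All implied constants below are absolute, and uniform over $z\in\mathbb D$ and $\eta\le1/10$. A characteristic root is first located in $\sigma\mathbb D$. Its real part is then shown to be positive.

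*Coefficients.* On $\mathbb D$, one has $2\le|z|\le5$, $|1-z|\le5$ and $\operatorname{Re}z\ge-1$. For $t\ge0$, it follows that $|1+zt|^2\ge1-2t+4t^2\ge(1+t)^2/4$. With $t=\sigma T_n^I$,

$$
|\mu_n(s)-\mu_n(\sigma)|=\frac{q_nt|1-z|}{|1+zt|(1+t)}\le10\varepsilon_n(\sigma). \tag{25}
$$

Let $\theta_n=\mu_n(s)/(\lambda\ell)$ and $\alpha_n=e^{-\tau_ns}-1$. By (20), (21) and (25),

$$
\sum_{i=1}^n\Big(\theta_i-\frac1\ell\Big)=O(\eta)\quad(n<\ell),\qquad \sum_{i<\ell}|\theta_i|=O(1),\qquad \alpha_n=O(\eta/\ell). \tag{26}
$$

*Location of a root.* With $g_n=-\ell sh_n$, the pool and compensator equations become

$$
u_n=(1+\alpha_n)u_{n-1}+\frac{g_n}\ell,\qquad g_{n+1}=g_n+z^2\theta_nu_n .
$$

Solve these from $u_0=0$ and $g_1=1$. The terminal value $u_\ell(z)$ is analytic on a neighbourhood of $\mathbb D$. If it vanishes, then $(u_1,\dots,u_{\ell-1})$ is a null vector of $M_S(s)$, and it is nonzero since $u_1=1/\ell$.

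At step $n$, the quantity $\max\{|u_n|,|g_{n+1}|\}$ grows by a factor of at most $(1+|\alpha_n|+1/\ell)(1+25|\theta_n|)$. By (26), $u_n$ and $g_n$ are $O(1)$, and hence $v_n=O(1/\ell)$. Summation by parts and (26) then give $\sum_{i\le n}(\theta_i-1/\ell)u_i=O(\eta)$. Consequently, for $1\le n\le\ell$,

$$
u_n=\frac1\ell\sum_{i=1}^ng_i+O(\eta),\qquad g_n=1+\frac{z^2}\ell\sum_{i=1}^{n-1}u_i+O(\eta).
$$

The sequences $\sinh(zn/\ell)/z$ and $\cosh(zn/\ell)$ satisfy the same relations, since their Riemann-sum errors are $O(1/\ell)=O(\eta)$. The differences $D_n=|u_n-\sinh(zn/\ell)/z|$ therefore obey

$$
D_n\le O(\eta)+\frac{25}\ell\sum_{i<n}D_i .
$$

The discrete Gronwall inequality yields

$$
u_n=\frac{\sinh(zn/\ell)}z+O(\eta). \tag{27}
$$

The only zero of $\sinh z/z$ in $\mathbb D$ is its centre. For sufficiently small $\eta$, Rouché's theorem gives a point $z\in\mathbb D$ with $u_\ell(z)=0$. Fix this $z$.

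The integral $\int_0^1|\sinh(zx)/z|^2dx$ has a positive minimum over $\mathbb D$. By (27), for sufficiently small $\eta$,

$$
\|u\|^2\ge\kappa_0\ell \tag{28}
$$

with an absolute constant $\kappa_0>0$.

*Sign of the real part.* Here $B_n=0$ and $A_n(s)=-\tau_n+O(\delta^2\sigma)$. Also, $\sum_n|v_n||u_{n-1}|=O(1)$ and $\delta\sigma\le\eta$. Use the identity

$$
2\operatorname{Re}(\bar v_nu_{n-1})=|u_{n-1}|^2-|u_n|^2+|v_n|^2
$$

and sum by parts. With (28), this gives

$$
-\operatorname{Re}e=\frac12\sum_{n=1}^{\ell-1}(\tau_{n+1}-\tau_n)|u_n|^2+\frac12\sum_{n=1}^{\ell}\tau_n|v_n|^2+O(\eta\delta)\ge\frac{\kappa_0\delta}2-O(\eta\delta).
$$

By (21) and (25),

$$
\Big|s\sum_n\big(\mu_n(s)-\mu_n(\sigma)\big)|u_n|^2\Big|=O(\sigma\eta\xi\lambda\ell)=O(\eta\delta).
$$

Identity (14) is algebraic, so it holds at this $s$ whatever the sign of $\operatorname{Re}s$. Its real part, with $\Delta=0$, gives

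$$
\operatorname{Re}s\,\Big(\frac{\|v\|^2}{|s|^2}+\sum_n\mu_n(\sigma)|u_n|^2\Big)\ge\delta\Big(\frac{\kappa_0}2-O(\eta)\Big).
$$

The right-hand side is positive for a sufficiently small absolute $\eta$. Hence $\operatorname{Re}s>0$, and the configuration is unstable by Lemma 1. ∎
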